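# The Randomness Complexity of Calibration and Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calibrated forecasters must randomize; we determine how many random bits they need. Against a fixed sequence of outcomes, a seed whose length does not depend on the horizon achieves any prescribed accuracy, and we find the optimal length up to an additive constant. The upper bound holds for every full-information online problem with finitely many outcomes and a score with bounded differences. Almost-sure calibration is possible with $b(T)$ bits in the first $T$ rounds if and only if $\sum_T 2^{-b(T)}/T<\infty$, so the threshold is at $\log_2\ln T$ bits. The same test governs every convex approachability problem that cannot be solved deterministically. Against an opponent who observes past forecasts, the cost is exactly $\log_2 A$ bits per round for $A$ outcomes. We also give the exact rate for an arbitrary convex target set.

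## 1. Motivation.

Oakes [25] put his conclusion in his title:

> Self-calibrating priors do not exist.

That is, every deterministic forecaster is miscalibrated on some sequence (see also Dawid [7]). Foster and Vohra [10] then showed that a randomized forecaster can be calibrated on all sequences. The same contrast appears for external regret, for internal regret, and for approachability in general.

These results do not say how much randomness is needed. The usual forecasters make a fresh random draw at every round, while the impossibility theorem only excludes making none. In this paper we close this gap. With $A$ outcomes, the answer has three parts.

1. *Fixed sequence, expected error $\varepsilon$.* The optimal total number of bits, over an infinite horizon, is
$$\tfrac12\log_2A+\log_2\tfrac1\varepsilon\quad\text{if }A\varepsilon^2\le1,\qquad\quad 2\log_2\tfrac1\varepsilon+\log_2\ln(e+A\varepsilon^2)\quad\text{otherwise},$$
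up to an absolute additive constant (Corollary 1).
2. *Fixed sequence, almost-sure convergence.* A budget of $\log_2\ln T+(1+\alpha)\log_2\ln\ln T$ bits for the first $T$ rounds suffices if $\alpha>0$ and fails if $\alpha=0$ (Theorem 5).
3. *Adaptive opponent.* The optimal rate is $\log_2A$ bits per round (Theorem 7).

We also treat other objectives. Theorem 3 derandomizes any score with bounded differences, and Theorems 5 and 6 cover all convex approachability problems in finite games.

The idea behind the first two parts is easy to describe. A forecaster with $M$ possible seeds is a team of $M$ deterministic forecasters. They see the same outcomes, so each can simulate all the others. Each member would like to play a mixed action, and instead the team chooses $M$ pure actions whose rounding errors nearly cancel, whatever the outcome. This is a vector-balancing problem in dimension $A$. Its value depends neither on the horizon nor on the number of actions.

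## 2. Setup and formal definition of the randomness used by a forecaster.

Let $\mathcal A$ be a set of $A\ge2$ outcomes, let $\mathcal P=\Delta(\mathcal A)$, and let $\delta_a$ be the point mass at $a$. At round $t$ the forecaster picks an action $I_t\in\mathcal I$ and Nature picks an outcome $a_t$, which is then revealed.

A *forecaster* is a deterministic procedure with access to the past outcomes and to a tape of independent fair bits. It reads the tape from left to right and remembers what it has read. We write $B_T$ for the number of bits read during the first $T$ rounds. An *$M$-seed forecaster* draws one uniform element of $\{1,\dots,M\}$ and is deterministic afterwards. Reading at most $b$ bits in all amounts to having $2^b$ seeds.

Nature knows the procedure but never sees the tape. It is *oblivious* if it plays a fixed sequence, and *adaptive* if $a_t$ is a function of $I_1,\dots,I_{t-1}$.

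**Calibration.** The actions are forecasts $P_t\in\mathcal P$, and the score is
$$\mathrm{Cal}_T=\frac1T\sum_{p}\Big\|\sum_{t\le T:\,P_t=p}(\delta_{a_t}-p)\Big\|_1=\max_{f:\mathcal P\to[-1,1]^A}\ \frac1T\sum_{t=1}^Tf(P_t)\cdot(\delta_{a_t}-P_t).\tag{1}$$
Let $\iota_0(p)$ be the first outcome of least probability under $p$. The choice $f(p)=2\delta_{\iota_0(p)}-(1,\dots,1)$ gives
$$\mathrm{Cal}_T\ge\frac2T\sum_{t=1}^T\Big(\mathbb I_{\{a_t=\iota_0(P_t)\}}-\frac1A\Big).\tag{2}$$
In particular, playing $a_t=\iota_0(P_t)$ against a deterministic forecaster forces $\mathrm{Cal}_T\ge1$.

**Approachability.** Here $\mathcal I$ is finite, the payoff $m:\mathcal I\times\mathcal A\to\mathbb R^D$ is extended linearly to mixed actions, and $C\subset\mathbb R^D$ is nonempty, closed and convex. The score is the Euclidean distance $\operatorname{dist}(\bar m_T,C)$ from the average payoff to $C$. Let $\sigma_C(\lambda)=\sup_{z\in C}\lambda\cdot z$. The set $C$ is *approachable* if it satisfies Blackwell's condition [3]:
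$$\forall\lambda\in\mathbb R^D,\qquad\min_{x\in\Delta(\mathcal I)}\max_a\ \lambda\cdot m(x,a)\le\sigma_C(\lambda).\tag{3}$$
We say that it *requires randomization* if, in addition,
$$\exists\lambda\in\mathbb R^D,\qquad\min_{i\in\mathcal I}\max_a\ \lambda\cdot m(i,a)>\sigma_C(\lambda).\tag{4}$$
If (4) fails, Theorem 1 below provides a deterministic strategy; see also Mannor and Tsitsiklis [21]. External and internal regret are instances with $C$ a negative orthant. Both satisfy (4) already for the prediction of a bit under the zero–one loss.

**Notation.** $H$ is the Shannon entropy in bits. For real $y\ge1$ and integer $M\ge1$, set
$$\phi_A(y)=\frac{\sqrt{\min\{y,A\}\,\ln(e+A/y)}}{y},\qquad\rho(M,A)=\min\{1,\phi_A(M)\}.$$
Thus $\rho(M,A)$ is of order $\sqrt A/M$ when $M\ge A$. We will use that
$$\phi_A(\theta y)\le\theta^{-1/2}\phi_A(y)\qquad\text{for all }\theta\ge1.\tag{5}$$

## 3. A geometric construction of forecasters with a finite seed.

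We first recall two classical theorems and derive a rounding lemma. We then prove the general derandomization result, apply it to calibration, discuss computation, and prove the matching lower bound.

### 3.1. Statement of the theorems of Blackwell and Spencer.

Let $\Pi_C$ denote the Euclidean projection onto $C$.

**Theorem 1 (Blackwell [3]).** *Let $C$ be closed and convex and let $z_0\in C$. Let $(z_t)_{t\ge1}$ be adapted to a filtration $(\mathcal F_t)$, with $\|z_t-z_0\|_2\le R$ and with averages $\bar z_t$. Put $\lambda_1=0$ and $\lambda_t=\bar z_{t-1}-\Pi_C(\bar z_{t-1})$. If $\mathbb E[\lambda_t\cdot z_t\mid\mathcal F_{t-1}]\le\sigma_C(\lambda_t)$ for all $t$, then*
$$\mathbb E\max_{t\le T}\ t\operatorname{dist}(\bar z_t,C)\le4R\sqrt T\quad\text{for all }T,\qquad\text{and}\qquad\operatorname{dist}(\bar z_T,C)\to0\ \text{ a.s.}$$

We recall the argument because we need this maximal form. Let $d_t=t\operatorname{dist}(\bar z_t,C)$, with $d_0=0$, and let $\pi_t=\Pi_C(\bar z_{t-1})$, with $\pi_1=z_0$. Then $\sigma_C(\lambda_t)=\lambda_t\cdot\pi_t$ and $\|z_t-\pi_t\|_2\le2R$, so
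$$d_t^2\le\|(t-1)\lambda_t+z_t-\pi_t\|_2^2\le d_{t-1}^2+2(t-1)\lambda_t\cdot(z_t-\pi_t)+4R^2.$$
Hence $d_t^2+4R^2(T-t)$ is a nonnegative supermartingale, and $\mathbb P(\max_{t\le T}d_t\ge x)\le4R^2T/x^2$. Integration gives the first claim. Dividing it by $T$ and summing over $T=2^k$ gives the second.

**Theorem 2 (Spencer [27]).** *There is an absolute constant $\kappa\ge1$ such that for all $n$ and all $u_1,\dots,u_n\in[-1,1]^A$, some signs $\xi_j\in\{-1,1\}$ satisfy $\big\|\frac1n\sum_j\xi_ju_j\big\|_\infty\le\kappa\,\phi_A(n)$.*

The case $n>A$ follows from the case $n\le A$ by the usual linear-algebra reduction. The next lemma is obtained by the halving method of Lovász, Spencer, and Vesztergombi [19]. Its $\sqrt A/M$ part is the colorful balancing theorem of Ambrus and Bozzai [2].

**Lemma 1.** *Let $\mathcal I$ be finite. For $s=1,\dots,M$, let $\psi_s\in\Delta(\mathcal I)$, and let the vectors $v_{s,i}\in\mathbb R^A$ satisfy $\|v_{s,i}-v_{s,i'}\|_\infty\le c$ for all $i,i'\in\mathcal I$. Then there are $i_1,\dots,i_M\in\mathcal I$ such that*
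$$\Big\|\frac1M\sum_{s=1}^M\Big(v_{s,i_s}-\sum_i\psi_{s,i}\,v_{s,i}\Big)\Big\|_\infty\le2\kappa c\,\rho(M,A).$$

*Proof.* Every choice gives at most $c$, so it suffices to obtain $2\kappa c\,\phi_A(M)$. There are finitely many choices, so by continuity we may assume that all $\psi_{s,i}$ are dyadic rationals. Each $\psi_s$ is then the empirical distribution of a list of actions, and the lists have a common length that is a power of two.

Suppose the lists have length $2^{\ell+1}$. Pair the entries within each list, which gives $n=2^\ell M$ pairs in all, and keep one entry from each pair. The overall mean of the listed vectors moves by $\frac1{2n}\sum_{j\le n}\xi_j(v_j-v_j')$. Here $v_j,v'_j$ are the two vectors of pair $j$, and the sign $\xi_j$ records which one is kept. By Theorem 2 and (5), we can make the norm of this move at most
$$\tfrac12\kappa c\,\phi_A(n)\le\tfrac12\kappa c\,2^{-\ell/2}\phi_A(M).$$
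Repeat until each list has one entry, and use $\frac12\sum_{\ell\ge0}2^{-\ell/2}<2$. ∎

### 3.2. Application to an arbitrary score.

Fix a finite set $\mathcal I$ and a score $F:(\mathcal I\times\mathcal A)^T\to\mathbb R$. We say that $F$ has *sensitivity* $c$ if changing one action, and nothing else, changes $F$ by at most $c/T$. By (1), $\mathrm{Cal}_T$ has sensitivity 4. The average external, internal and swap regrets for losses in $[0,1]$ have sensitivity 2.

Let $V(F)$ be the minimax expected score against an adaptive Nature when randomness is unlimited. By backward induction, $V(F)=W_0$, where $W_T=F$ and, for a history $h$ of length $t-1$,
$$W_{t-1}(h)=\min_{\psi\in\Delta(\mathcal I)}\max_a\ \sum_i\psi_i\,W_t(h,i,a).\tag{6}$$

To treat both kinds of Nature at once, cut the rounds into consecutive batches, and let Nature see the actions of a batch only when that batch is over. A single batch gives an oblivious Nature, and $T$ batches give an adaptive one.

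**Theorem 3.** *Let $F$ have sensitivity $c$ and let $M\ge1$. Some forecaster that makes one uniform draw from $\{1,\dots,M\}$ per batch guarantees*
$$\mathbb EF\le V(F)+2\kappa c\,\rho(M,A).$$
*In particular, some $M$-seed forecaster guarantees this bound on every fixed sequence.*

*Proof.* The value of a matrix game is 1-Lipschitz in its entries for the supremum norm. By backward induction, changing one action in a history therefore changes $W_t$ by at most $c/T$.

At the start of a batch, the forecaster makes $M$ copies $h_1,\dots,h_M$ of the true history and draws a uniform index $S$. At round $t$ of the batch, it takes a minimizer $\psi_s$ of (6) at each $h_s$. It applies Lemma 1 to the vectors $v_{s,i}=\big(W_t(h_s,i,a)\big)_{a\in\mathcal A}$ and obtains $i_1,\dots,i_M$ such that, for every $a$,
$$\frac1M\sum_sW_t(h_s,i_s,a)\le\frac1M\sum_sW_{t-1}(h_s)+\frac{2\kappa c\,\rho(M,A)}T.$$
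Ties are broken by a fixed rule. It plays $i_S$, observes $a_t$, and appends $(i_s,a_t)$ to $h_s$ for every $s$.

Condition on the history before the batch. The outcomes of the batch do not depend on $S$, so neither do the $M$ copies, and the true history is always $h_S$. The conditional expectation of $W_t$ at the true history is thus its average over the copies. Hence $\mathbb EW_t\le\mathbb EW_{t-1}+2\kappa c\,\rho(M,A)/T$, and we sum over $t$. ∎

**Remark.** If Nature announces side information from a finite set before each round, insert a maximum over this information in front of (6). The proof is unchanged, and $A$ still counts only the outcomes. In multicalibration, for instance, the cost of derandomization does not depend on the number of groups.

### 3.3. Application to calibration.

Let $V_T$ be the minimax value of $\mathbb E\,\mathrm{Cal}_T$ against an adaptive Nature, with unlimited randomness. An *$\eta$-grid* is a set $\{p_1,\dots,p_N\}\subset\mathcal P$ such that every point of $\mathcal P$ is within $\ell^1$-distance $\eta$ of it.

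**Theorem 4.** *There is an absolute constant $c_0\in(0,1]$ such that the following hold for all $A\ge2$ and $M\ge1$.*

*(a) For each $T$, some $M$-seed forecaster has $\mathbb E\,\mathrm{Cal}_T\le V_T+9\kappa\rho(M,A)$ on every sequence.*

*(b) For each $\eta$-grid of size $N$, some $M$-seed forecaster has, on every sequence and for all $T$ simultaneously,*
$$\mathbb E\,\mathrm{Cal}_T\le\eta+8\kappa\rho(M,A)+6\sqrt{NA/T}.$$

*(c) For every $M$-seed forecaster, there is a sequence on which $\mathbb E\,\mathrm{Cal}_T\ge c_0\,\rho(M,A)$ for all $T$.*

Part (c) is proved in Section 3.5.

*Proof of (a).* Take a strategy whose guarantee is within $\kappa\rho(M,A)$ of $V_T$. At each history, its mixed forecast affects the guarantee only through $A$ numbers: the expected worst-case continuation score after each outcome. By Carathéodory's theorem, a finitely supported mixed forecast gives the same $A$ numbers. Making this replacement from the first round onwards yields a strategy with the same guarantee and finitely many possible forecasts. Apply Theorem 3 to this finite set, with $c=4$. ∎

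For (b) we use the calibration game of Mannor and Stoltz [20]. Its payoff $m(k,a)\in(\mathbb R^A)^N$ has $\delta_a-p_k$ in block $k$ and zeros elsewhere. Thus $\|m(k,a)\|_2\le\sqrt2$ and $\mathrm{Cal}_T=\|\bar m_T\|_1$. Against each $q\in\mathcal P$, some $k$ has $\|m(k,q)\|_1\le\eta$. The minimax theorem then gives
$$\min_{\psi}\max_a\ \lambda\cdot m(\psi,a)\le\eta\|\lambda\|_\infty\qquad\text{for all }\lambda.\tag{7}$$

*Proof of (b).* We let the team play $M$ copies of this game. An action of the team is a tuple $(k_1,\dots,k_M)$, its payoff is $z=\big(m(k_s,a)\big)_{s\le M}$, and its target set is
$$C'=\{z\in\mathbb R^{MNA}:\|z\|_1\le M\eta'\},\qquad\eta'=\eta+8\kappa\rho(M,A).$$
Note that $\sigma_{C'}(\lambda)=M\eta'\|\lambda\|_\infty$.

Let $\lambda=(\lambda_s)_{s\le M}$ have $\|\lambda\|_\infty=1$. For each $s$, take $\psi_s$ given by (7) for $\lambda_s$. Apply Lemma 1 to $v_{s,k}=\big(\lambda_s\cdot m(k,a)\big)_a\in[-2,2]^A$. It yields a tuple with $\sum_s\lambda_s\cdot m(k_s,a)\le M\eta'$ for all $a$.

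By homogeneity, the team can therefore satisfy the hypothesis of Theorem 1 with pure actions, with $z_0=0$ and $R=\sqrt{2M}$. The forecaster runs this deterministic team strategy and announces the forecasts of one uniformly drawn member. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\mathrm{Cal}_T=\frac{\|\bar z_T\|_1}M\le\eta'+\frac{\sqrt{MNA}}M\cdot4\sqrt{\frac{2M}T}\le\eta'+6\sqrt{\frac{NA}T}.\qquad∎$$

### 3.4. Computation of the team strategy.

The forecaster of (a) uses the value functions (6), and we make no claim about its efficiency. A round of the forecaster of (b) requires one projection onto an $\ell^1$-ball, the solution of $M$ matrix games of size $N\times A$, and the rounding of Lemma 1.

For the rounding, store the lists through their multiplicities and pair equal entries whenever possible. Each halving then involves at most $MN/2$ nonzero differences, and the number of halvings is the number of binary digits kept in the $\psi_{s,k}$. The signs must be found without randomness. The deterministic algorithm of Levy, Ramadas, and Rothvoss [16] does so in polynomial time, with a larger constant $\kappa$. A round thus takes time polynomial in $M$, $N$, $A$ and the number of digits.

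### 3.5. A matching lower bound.

We need $A$ sign vectors that together detect every direction. The following is a block version of a known property of random $\pm1$ polytopes (Litvak, Pajor, Rudelson, and Tomczak-Jaegermann [18]). The splitting into blocks goes back to Montgomery-Smith [22].

**Lemma 2.** *There is an absolute constant $L\ge3$ with the following property. If $r,d\ge1$ are integers and $A\ge rL^d$, there are vectors $g_a\in\{-1,1\}^{rd}$, $a\in\mathcal A$, such that for all $z=(z_1,\dots,z_d)\in(\mathbb R^r)^d$,*
$$\max_a\ g_a\cdot z\ \ge\ \max\Big\{\frac12\sum_{j=1}^d\|z_j\|_2,\ \ \sum_{j=1}^d\Big|\sum_{i=1}^rz_{j,i}\Big|\Big\}.$$

*Proof.* Let $g$ be uniform on $\{-1,1\}^{rd}$ and let $Y_j$ be the contribution of block $j$ to $g\cdot z$. It is symmetric, with $\mathbb EY_j^2=\|z_j\|_2^2$ and $\mathbb EY_j^4\le3\|z_j\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(Y_j\ge\|z_j\|_2/2)\ge3/32>1/11$. By independence, the half-space $\{g:g\cdot z\ge\frac12\sum_j\|z_j\|_2\}$ has probability at least $11^{-d}$.

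We now use the net theorem [4]: for a family of VC dimension $v$ on a finite probability space and $\delta\le1/2$, some set of $O(v\delta^{-1}\ln(1/\delta))$ points meets every member of probability at least $\delta$. Half-spaces of $\mathbb R^{rd}$ have VC dimension $rd+1$. So $O(rd^2\,11^d)$ sign vectors give the first bound for all $z$.

The $2^d$ sign vectors that are constant on blocks give the second bound. The total is at most $rL^d$ for a large enough $L$, and we repeat vectors to reach $A$. ∎

We will tune the parameters twice in the same way. For $A\ge L$ and real $y\ge1$, define the positive integers
$$r_y=\lfloor\min\{y,A/L\}\rfloor,\qquad d_y=\lfloor\log_L(A/r_y)\rfloor.$$
Then $r_y\ge\min\{y,A\}/(2L)$. Also $A/r_y\ge\max\{L,A/y\}$, so $(A/r_y)^2\ge e+A/y$ and $d_y\ge\ln(e+A/y)/(4\ln L)$. Hence
$$r_yL^{d_y}\le A,\qquad r_yd_y\ge\frac{\min\{y,A\}\,\ln(e+A/y)}{8L\ln L}.\tag{8}$$

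*Proof of Theorem 4(c).* If $A<L$, play against the first seed as in (2). This gives $\mathbb E\,\mathrm{Cal}_T\ge1/M\ge\rho(M,A)/\sqrt{L\ln(e+L)}$.

Now let $A\ge L$, and take any $r,d$ with $rd\le M$ and $rL^d\le A$. Identify the first $rd$ seeds with the coordinates in Lemma 2. For such a seed $s$, let $f_s(p)=\xi_s(p)\,(g_{a,s})_{a\in\mathcal A}$, where the sign $\xi_s(p)$ is chosen so that $f_s(p)\cdot p\le0$.

We build the sequence inductively. The outcomes $a_1,\dots,a_{t-1}$ determine the forecast $P_{s,t}$ of every seed. Lemma 2, applied to the sign vector $z=\big(\xi_s(P_{s,t})\big)_{s\le rd}$, gives an outcome $a_t$ with $g_{a_t}\cdot z\ge d\sqrt r/2$. Therefore
$$\sum_{s\le rd}f_s(P_{s,t})\cdot(\delta_{a_t}-P_{s,t})\ge\frac{d\sqrt r}2.$$
By (1), and since the other seeds have nonnegative scores, $\mathbb E\,\mathrm{Cal}_T\ge d\sqrt r/(2M)$ for all $T$.

It remains to choose $r$ and $d$. If $d_M\le r_M$, take $d=d_M$ and $r=\lfloor r_M/d_M\rfloor$. By (8),
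$$d\sqrt r\ge\sqrt{r_Md_M/2}\ge\frac{M\phi_A(M)}{4\sqrt{L\ln L}}.$$
If $d_M>r_M$, then $d_M\ge2$, so $A/L\ge Lr_M\ge r_M+1$, which forces $r_M=M$. Take $d=M$ and $r=1$ to get $\mathbb E\,\mathrm{Cal}_T\ge1/2$. ∎

**Corollary 1.** *Let $0<\varepsilon<c_0$. The least total number of bits with which a forecaster can ensure $\limsup_T\mathbb E\,\mathrm{Cal}_T\le\varepsilon$ on every sequence is $\log_2M_\varepsilon$, up to an absolute additive constant, where*
$$M_\varepsilon=\sqrt A/\varepsilon\quad\text{if }A\varepsilon^2\le1,\qquad\quad M_\varepsilon=\varepsilon^{-2}\ln(e+A\varepsilon^2)\quad\text{otherwise}.$$

*Proof.* The ratio $\phi_A(M_\varepsilon)/\varepsilon$ lies between two positive absolute constants. In the first case, this is because $M_\varepsilon\ge A$. In the second, put $x=A\varepsilon^2>1$; then $M_\varepsilon\le2A$, and $\ln\big(e+x/\ln(e+x)\big)$ is of the order of $\ln(e+x)$.

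By (5), we get $8\kappa\rho(M,A)\le\varepsilon/2$ once $M$ exceeds a constant multiple of $M_\varepsilon$. Theorem 4(b) with $\eta=\varepsilon/2$ gives the upper bound. Conversely, Theorem 4(c) and $\varepsilon<c_0$ force $\phi_A(M)\le\varepsilon/c_0$. By (5), $M$ is then at least a constant multiple of $M_\varepsilon$. ∎

## 4. Growth of the number of bits and almost-sure convergence.

A bounded seed cannot drive the calibration score to zero. We now find how fast $B_T$ must grow, first for an oblivious Nature and then for an adaptive one. We end with a comparison to earlier results.

### 4.1. An integral test for an oblivious Nature.

Write $\mathrm{Sc}_T$ for $\mathrm{Cal}_T$ or for $\operatorname{dist}(\bar m_T,C)$.

**Theorem 5.** *Consider calibration, or an approachable set that requires randomization. Let $b$ be a nondecreasing function with nonnegative integer values.*

*(a) If $\sum_T2^{-b(T)}/T<\infty$, some forecaster always satisfies $B_T\le b(T)$ and has $\mathrm{Sc}_T\to0$ almost surely on every sequence.*

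*(b) If the series diverges, then for every forecaster there is one sequence on which $\limsup\mathrm{Sc}_T>0$ for every tape such that $B_T\le b(T)$ for all large $T$.*

In case (b), a forecaster that respects the budget thus fails for every value of its random bits. Since $b$ is monotone, for each integer $Q\ge2$ the series converges if and only if $\sum_k2^{-b(Q^k)}$ does.

*Proof of (a).* Regime $k\ge0$ consists of rounds $2^k,\dots,2^{k+1}-1$ and has length $n=2^k$. Let
$$F_k=\max_{t\le n}\ \frac tn\,\mathrm{Sc}^{(k)}_t,$$
where $\mathrm{Sc}^{(k)}_t$ is computed on the first $t$ rounds of the regime only. The sensitivity of $F_k$ is a constant $c$: it is 4 for calibration, and the diameter of the set of payoffs for approachability.

For approachability, Theorem 1 and (3) give $V(F_k)=O(n^{-1/2})$. For calibration, we follow [20] and use the grid of distributions whose coordinates are multiples of $1/q$, with $q=\lceil n^{1/(A+1)}\rceil$. It has $N\le(q+1)^{A-1}$ and $\eta=A/q$. Theorem 1 and (7) give $V(F_k)\le\eta+6\sqrt{NA/n}$. In both cases,
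$$V(F_k)\le\Gamma\,2^{-k/(A+1)},\tag{9}$$
with $\Gamma$ independent of $k$. Moreover, the unnormalized scores are subadditive over consecutive stretches of rounds, by (1) or by the convexity of $C$. Hence
$$\mathrm{Sc}_T\le\frac1T\sum_{k\le\log_2T}2^kF_k,\qquad\text{and so}\qquad\limsup_T\mathrm{Sc}_T\le2\limsup_kF_k.\tag{10}$$
The same holds with expectations on both sides.

In regime $k$, run the forecaster of Theorem 3 for $F_k$, with one batch and with the first $b(2^k)$ bits of the tape as its seed. The budget is respected. On any fixed sequence,
$$\mathbb EF_k\le\Gamma\,2^{-k/(A+1)}+2\kappa c\sqrt{A\ln(e+A)}\ 2^{-b(2^k)}.$$
The right-hand side is summable. Thus $\sum_kF_k<\infty$ almost surely, and (10) concludes the proof. The regimes share bits, but the argument needs no independence between them. ∎

*Proof of (b).* There are a function $G$, bounded in absolute value by some $\Lambda$, and a number $\gamma>0$ such that
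$$\mathrm{Sc}_T\ge\frac1T\sum_{t\le T}G(I_t,a_t)\qquad\text{and}\qquad\max_aG(i,a)\ge\gamma\ \text{ for every action }i.$$
For calibration this is (2). For approachability, take $G=\lambda\cdot m-\sigma_C(\lambda)$ with $\lambda$ a unit vector satisfying (4). Fix an integer $Q\ge2$ with $(1-1/Q)\gamma-\Lambda/Q\ge\gamma/2$, and put $\ell_k=b(Q^k)$.

Lay intervals of lengths $2^{-\ell_1},2^{-\ell_2},\dots$ end to end, starting at 0. The $\ell_k$ are nondecreasing, so the left end of the $k$-th interval is a multiple of $2^{-\ell_k}$. Modulo 1, this interval is therefore the dyadic interval of a binary word $w_k$ of length $\ell_k$. The total length is infinite, and the words that fill each $[j,j+1)$ form a finite complete prefix code. Hence every tape begins with $w_k$ for infinitely many $k$.

Choose $a_1$ arbitrarily. For $Q^{k-1}<t\le Q^k$, simulate the forecaster up to round $t$ on the outcomes $a_1,\dots,a_{t-1}$ and on a tape beginning with $w_k$. If it outputs an action $i$ without reading beyond $w_k$, choose $a_t$ with $G(i,a_t)\ge\gamma$. Otherwise choose $a_t$ arbitrarily. This defines a fixed sequence.

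Suppose a tape begins with $w_k$ and has $B_{Q^k}\le\ell_k$. The simulation is then exact for all $Q^{k-1}<t\le Q^k$, so
$$\mathrm{Sc}_{Q^k}\ge(1-1/Q)\gamma-\Lambda/Q\ge\gamma/2.$$
For every tape as in the statement, this happens for infinitely many $k$. ∎

### 4.2. The entropy rate of approachability for an adaptive Nature.

The next lemma converts bits into entropy and back. Part (a) is the interval algorithm of Han and Hoshi [13], and part (b) is the argument of Neyman and Okada [24].

**Lemma 3.** *(a) Consider a strategy that draws $I_t$ from a finitely supported law $x_t$ determined by the history. It can be implemented with $\mathbb EB_T\le\sum_{t\le T}\mathbb EH(x_t)+4$ for all $T$, against every adaptive Nature.*

*(b) Let $\iota$ map actions to a finite set $\mathcal X$, let $X_t=\iota(I_t)$, and let $G:\mathcal X\times\mathcal A\to\mathbb R$ be extended linearly. For every forecaster, there are an adaptive Nature and random laws $x_t\in\Delta(\mathcal X)$ such that, for all $t$ and $T$,*
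$$\mathbb E\,G(X_t,a_t)=\mathbb E\max_aG(x_t,a)\qquad\text{and}\qquad\sum_{t\le T}\mathbb EH(x_t)\le\mathbb EB_T.$$

*Proof.* (a) Read the tape as a uniform number $U\in Z_0=[0,1)$. At round $t$, split $Z_{t-1}$ into intervals with lengths proportional to $x_t$. Let $Z_t$ be the one containing $U$ and play the corresponding action. Read only as many bits as are needed to identify $Z_t$.

Given the first $t$ actions, $U$ is uniform on $Z_t$. So the actions have the right laws, and $\mathbb E\log_2(1/|Z_T|)=\sum_{t\le T}\mathbb EH(x_t)$. If $B_T>j$, then $U$ is within $2^{-j}$ of an endpoint of $Z_T$. Given the actions, this has probability at most $\min\{1,2^{1-j}/|Z_T|\}$. The sum of these bounds over $j\ge0$ is at most $\log_2(1/|Z_T|)+4$.

(b) Inductively, let $x_t$ be the conditional law of $X_t$ given $X_1,\dots,X_{t-1}$, and let $a_t$ maximize $G(x_t,\cdot)$. This gives the equality. By the chain rule, $\sum_{t\le T}\mathbb EH(x_t)=H(X_1,\dots,X_T)$.

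The vector $(X_1,\dots,X_T)$ is a function of the word read in the first $T$ rounds. Each possible word $w$ has probability $2^{-|w|}$, so the entropy of this word is $\mathbb EB_T$. ∎

For an approachable set $C$, define
$$h(C)=\sup_{\lambda:\ \sigma_C(\lambda)<\infty}\ \ \min_{x\in\Delta(\mathcal I)}\Big\{H(x)+\max_a\lambda\cdot m(x,a)-\sigma_C(\lambda)\Big\}.\tag{11}$$
Taking $\lambda=0$ shows that $h(C)\ge0$, and (3) shows that $h(C)\le\log_2|\mathcal I|$.

**Theorem 6.** *Let $C$ be approachable.*

*(a) Some forecaster ensures $\operatorname{dist}(\bar m_T,C)\to0$ almost surely and $\mathbb EB_T\le h(C)\,T+O(\sqrt T)$, against every adaptive Nature.*

*(b) Suppose a forecaster ensures $\operatorname{dist}(\bar m_T,C)\to0$ almost surely against every adaptive Nature. Then for each $h<h(C)$, some adaptive Nature forces $\liminf\mathbb EB_T/T\ge h$.*

*(c) We have $h(C)>0$ if and only if $C$ requires randomization.*

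*Proof.* (a) We treat entropy as one more payoff coordinate. Apply Theorem 1 to $z_t=\big(m(I_t,a_t),H(x_t)\big)$, where $x_t$ is the law from which $I_t$ is drawn, with target set $C\times(-\infty,h(C)]$. The directions $(\lambda,\mu)$ that arise have $\mu\ge0$ and $\sigma_C(\lambda)<\infty$. For each of them we need an $x$ with
$$\max_a\lambda\cdot m(x,a)+\mu H(x)\le\sigma_C(\lambda)+\mu\,h(C).$$
If $\mu=0$, this is (3). If $\mu>0$, it follows from (11) at $\lambda/\mu$. Theorem 1 gives the convergence, as well as $\sum_{t\le T}\mathbb EH(x_t)\le h(C)T+O(\sqrt T)$. We conclude with Lemma 3(a).

(b) Pick $\lambda$ for which the minimum in (11) is at least $h$, and let $G=\lambda\cdot m-\sigma_C(\lambda)$. Then $H(x)\ge h-\max_aG(x,a)$ for all $x$. Against the Nature of Lemma 3(b), with $\iota$ the identity,
$$\frac{\mathbb EB_T}T\ge h-\mathbb E\big[\lambda\cdot\bar m_T-\sigma_C(\lambda)\big]\ge h-\|\lambda\|_2\,\mathbb E\operatorname{dist}(\bar m_T,C).$$
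The last term tends to zero by bounded convergence.

(c) If (4) fails, a deterministic forecaster approaches $C$, and (b) gives $h(C)=0$. Now let $\lambda$ satisfy (4) and define $G$ as above. The function $\max_aG(\cdot,a)$ is bounded. It is at least a positive constant on an open neighborhood of the vertices of $\Delta(\mathcal I)$, and $H$ is at least a positive constant outside this neighborhood. So the minimum in (11) is positive at $\theta\lambda$ for small $\theta>0$. ∎

Theorems 5 and 6 yield a dichotomy. An approachable convex set either needs no randomness at all, or it needs about $\log_2\ln T$ bits against an oblivious Nature and linearly many against an adaptive one.

### 4.3. The entropy rate of calibration.

Let $h(\varepsilon,A)$ be the infimum of the numbers $h$ such that some forecaster ensures $\limsup\mathbb E\,\mathrm{Cal}_T\le\varepsilon$ and $\limsup\mathbb EB_T/T\le h$ against every adaptive Nature.

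**Theorem 7.** *(a) We have $h(0,A)=\log_2A$. More precisely, some forecaster ensures $\mathrm{Cal}_T\to0$ almost surely and $\mathbb EB_T\le T\log_2A+4$ against every adaptive Nature. Against any forecaster, some adaptive Nature forces*
$$\mathbb E\,\mathrm{Cal}_T\ge2\Big(2^{-\mathbb EB_T/T}-\frac1A\Big)\qquad\text{for all }T.$$

*(b) Let $0<\varepsilon\le1$ and $K=\min\{A,\varepsilon^{-2}\}\ln(e+A\varepsilon^2)$. For an absolute constant $c_1$,*
$$(1-\varepsilon)\log_2K-c_1\le h(\varepsilon,A)\le\log_2K+c_1.$$

The two bounds in (b) differ by $O\big(1+\varepsilon\ln\ln(e+A)\big)$. They determine the rate up to a constant number of bits when $\varepsilon=O\big(1/\ln\ln(e+A)\big)$. We do not close the remaining gap for larger $\varepsilon$.

*Proof of (a).* A matrix game with $A$ columns has an optimal row strategy supported on at most $A$ rows, namely a basic solution of its linear program. Play such strategies in (6) for the scores $F_k$ of Section 4.1, one regime after another. By (9), $\sum_k\mathbb EF_k<\infty$, so (10) gives $\mathrm{Cal}_T\to0$ almost surely. Every draw has entropy at most $\log_2A$, and Lemma 3(a) bounds $\mathbb EB_T$.

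For the lower bound, apply Lemma 3(b) with $\iota=\iota_0$ and $G(i,a)=2(\mathbb I_{\{i=a\}}-1/A)$. We have
$$\max_aG(x,a)=2\big(\|x\|_\infty-1/A\big)\ge2\big(2^{-H(x)}-1/A\big).$$
The claim follows from (2) and Jensen's inequality. ∎

*Proof of (b).* We start with the upper bound. If $A\varepsilon^2\le1$, then $K\ge A$ and (a) applies. Otherwise, let $M$ be the least power of two that is at least $(16\kappa)^2K$. Since $M\ge\varepsilon^{-2}$,
$$\rho(M,A)\le\sqrt{\ln(e+A\varepsilon^2)/M}\le\varepsilon/(16\kappa).$$
Apply Theorem 3 to each $F_k$, with batches of one round. This uses $\log_2M$ bits per round and gives $\limsup_k\mathbb EF_k\le\varepsilon/2$. We conclude with (10).

For the lower bound we may assume $A\ge L$, since otherwise $K$ is bounded. Put $y=\varepsilon^{-2}$, $r=r_y$ and $d=d_y$. Take the vectors $g_a$ of Lemma 2, let $u$ be the uniform law on the $rd$ coordinates, and set
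$$G(i,a)=\tfrac12\,(g_{a,i}-g_a\cdot u)\in[-1,1].$$
The rows of $G$ average to zero. So each $p\in\mathcal P$ has a row $\iota(p)$ with $G(\iota(p),\cdot)\cdot p\le0$; take the first such row. Choosing $f(p)=G(\iota(p),\cdot)$ in (1) gives
$$\mathrm{Cal}_T\ge\frac1T\sum_{t\le T}G(\iota(P_t),a_t).\tag{12}$$

Let $x$ be a law on the rows, with blocks $x_1,\dots,x_d$ of masses $w_1,\dots,w_d$, and let $v=\max_aG(x,a)$. Lemma 2 applied to $x-u$, together with $\sum_j\|u_j\|_2=r^{-1/2}$, shows that
$$\frac12\sum_j\Big|w_j-\frac1d\Big|\le v\qquad\text{and}\qquad\sum_j\|x_j\|_2\le4v+r^{-1/2}.$$
By the first inequality, $w$ can be coupled with the uniform law so that the two differ with probability at most $v$. Fano's inequality then gives $H(w)\ge(1-v)\log_2d-1$.

Next, every law $q$ satisfies $\|q\|_2\ge2^{-H(q)/2}$. By Jensen's inequality and the chain rule,
$$\sum_j\|x_j\|_2\ge\sum_{j:\,w_j>0}w_j\,2^{-H(x_j/w_j)/2}\ge2^{-(H(x)-H(w))/2}.$$
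Combining these bounds, we obtain
$$H(x)\ge\chi(v):=(1-v)\log_2d-1-2\log_2\big(4v+r^{-1/2}\big).$$

The function $\chi$ is continuous, convex and decreasing on $[0,\infty)$. Lemma 3(b), Jensen's inequality and (12) thus provide a Nature with $\mathbb EB_T/T\ge\chi(\mathbb E\,\mathrm{Cal}_T)$ for all $T$. Hence $h(\varepsilon,A)\ge\chi(\varepsilon)$. Finally, $\varepsilon\le r^{-1/2}$, so
$$\chi(\varepsilon)\ge(1-\varepsilon)\log_2d+\log_2r-6\ge(1-\varepsilon)\log_2(rd)-6,$$
and $rd\ge K/(8L\ln L)$ by (8). ∎

### 4.4. Comparison to previous results.

#### 4.4.1. Oblivious Nature.

The best general derandomization we know of is the sampling argument of Newman [23]. One samples $M$ tapes and takes a union bound over the $A^T$ sequences, which costs an error of order $\sqrt{T\ln A/M}$. The seed then has more than $\log_2T$ bits, even for constant accuracy. Theorem 3 removes the horizon from the bound, and for $M\ge A$ it also improves the dependence on $M$ from $1/\sqrt M$ to $1/M$. In exchange, it assumes bounded differences, and its benchmark is the value against an adaptive Nature.

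Seeds of bounded length are studied in competitive analysis under the name of barely random algorithms. Cosson and Massoulié [5] obtain them for metrical task systems, and they also view the seeds as a team of agents. They control an additive cost up to a multiplicative factor. The calibration score is not additive over rounds, so it is not enough here to reproduce the law of each forecast.

Theorem 4(a) transfers any rate of calibration, such as those of [20] and of Dagan et al. [6]. For $A=2$, Noarov [26] shows that the optimal error is $T^{\gamma^*-1+o(1)}$ against both kinds of Nature, for an exponent $0.58<\gamma^*<0.61$. By Theorem 4(a) and (c), the seed length needed to attain this exponent on fixed sequences is $(1-\gamma^*+o(1))\log_2T$.

We are not aware of an earlier counterpart of Theorem 5, even for external regret with two actions.

#### 4.4.2. Adaptive Nature.

Neyman and Okada [24] and Gossner and Vieille [11] computed the value of a repeated zero-sum game under an entropy constraint. This corresponds to the case of Theorem 6 in which $C$ is a half-space. Formula (11) shows that a general convex set costs no more than the most expensive half-space containing it. The passage from forecasts to a game in (12) is the best-response reduction of Foster and Vohra [9].

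Near-optimal mixed actions with support of size $O(\varepsilon^{-2}\ln A)$ are due to Althöfer [1] and to Lipton and Young [17]. Kalyanaraman and Umans [15] give randomness-efficient algorithms for repeated play. Theorem 7(b) provides a nearly matching lower bound for calibration, which holds for forecasters with arbitrary supports and hidden states.

Kakade and Foster [14] and Foster and Hart [8] construct calibrated forecasters that randomize only among forecasts very close to one another. The former use the $A$ vertices of a small simplex, so the upper bound $\log_2A$ is implicit in their work. Gupta and Ramdas [12] avoid randomization by allowing two nearby forecasts, which changes the score. For the usual score, Theorem 7(a) shows that the random perturbation can be made arbitrarily small in amplitude, while its entropy cannot go below $\log_2A$ bits per round.

## References

[1] I. Althöfer, On sparse approximations to randomized strategies and convex combinations, *Linear Algebra Appl.* 199 (1994).

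[2] G. Ambrus and R. Bozzai, Colorful vector balancing, *Mathematika* 70 (2024).

[3] D. Blackwell, An analog of the minimax theorem for vector payoffs, *Pacific J. Math.* 6 (1956).

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth, Learnability and the Vapnik–Chervonenkis dimension, *J. ACM* 36 (1989).

[5] R. Cosson and L. Massoulié, Barely random algorithms and collective metrical task systems, *NeurIPS*, 2024.

[6] Y. Dagan, C. Daskalakis, M. Fishelson, N. Golowich, R. Kleinberg, and P. Okoroafor, Breaking the $T^{2/3}$ barrier for sequential calibration, arXiv:2406.13668, 2024.

[7] A. P. Dawid, Comment: The impossibility of inductive inference, *J. Amer. Statist. Assoc.* 80 (1985).

[8] D. Foster and S. Hart, Forecast hedging and calibration, *J. Polit. Econ.* 129 (2021).

[9] D. Foster and R. Vohra, Calibrated learning and correlated equilibrium, *Games Econom. Behav.* 21 (1997).

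[10] D. Foster and R. Vohra, Asymptotic calibration, *Biometrika* 85 (1998).

[11] O. Gossner and N. Vieille, How to play with a biased coin?, *Games Econom. Behav.* 41 (2002).

[12] C. Gupta and A. Ramdas, Faster online calibration without randomization: interval forecasts and the power of two choices, *COLT*, 2022.

[13] T. S. Han and M. Hoshi, Interval algorithm for random number generation, *IEEE Trans. Inform. Theory* 43 (1997).

[14] S. Kakade and D. Foster, Deterministic calibration and Nash equilibrium, *J. Comput. System Sci.* 74 (2008).

[15] S. Kalyanaraman and C. Umans, Algorithms for playing games with limited randomness, *ESA*, 2007.

[16] A. Levy, H. Ramadas, and T. Rothvoss, Deterministic discrepancy minimization via the multiplicative weight update method, *IPCO*, 2017.

[17] R. Lipton and N. Young, Simple strategies for large zero-sum games with applications to complexity theory, *STOC*, 1994.

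[18] A. Litvak, A. Pajor, M. Rudelson, and N. Tomczak-Jaegermann, Smallest singular value of random matrices and geometry of random polytopes, *Adv. Math.* 195 (2005).

[19] L. Lovász, J. Spencer, and K. Vesztergombi, Discrepancy of set-systems and matrices, *European J. Combin.* 7 (1986).

[20] S. Mannor and G. Stoltz, A geometric proof of calibration, *Math. Oper. Res.* 35 (2010).

[21] S. Mannor and J. Tsitsiklis, Approachability in repeated games: computational aspects and a Stackelberg variant, *Games Econom. Behav.* 66 (2009).

[22] S. Montgomery-Smith, The distribution of Rademacher sums, *Proc. Amer. Math. Soc.* 109 (1990).

[23] I. Newman, Private vs. common random bits in communication complexity, *Inform. Process. Lett.* 39 (1991).

[24] A. Neyman and D. Okada, Repeated games with bounded entropy, *Games Econom. Behav.* 30 (2000).

[25] D. Oakes, Self-calibrating priors do not exist, *J. Amer. Statist. Assoc.* 80 (1985).

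[26] G. Noarov, Optimal sequential calibration, arXiv:2612.31356, 2026.

[27] J. Spencer, Six standard deviations suffice, *Trans. Amer. Math. Soc.* 289 (1985).
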